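\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\yy}{\mathtt{y}}

\begin{document}
\title[The threshold for random regular signed 2-SAT]{A short proof of the threshold for\\ random regular signed 2-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In regular signed SAT, the variables range over an ordered set~$V$ and the literals are inequalities $\xx\le a$ and $\xx\ge a$. Laus and Theis showed that for $V=[0,1]$, uniformly random formulas with two literals per clause have a satisfiability threshold at two clauses per variable. We give a short, self-contained proof. Below the threshold we examine a longest chain of clauses. Above it, depth-first search finds a long path of implications, which two further clauses make contradictory.

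For a fixed finite number $v\ge2$ of truth values, with literals that are always true excluded, the same proof puts the threshold at $2-2/v$. This disproves a conjecture of Laus and Theis. We also obtain their upper bound for clauses of any fixed length from a plain union bound.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Fix a \emph{truth-value set} $V\subset\mathbb R$, either finite with $v\ge 2$ elements or equal to $[0,1]$, in which case we write $v=\infty$. A \emph{literal} is an inequality $\xx\le a$ or $\xx\ge a$, where $\xx$ is one of $n$ variables and $a\in V$. The set of values that it allows is its \emph{sign}. A \emph{regular signed $k$-SAT} ($k$-rSAT) formula is a list of $m$ clauses, each a disjunction of $k$ literals. It is \emph{satisfiable} if some \emph{interpretation}, that is, some assignment of values in $V$ to the variables, makes every clause true. Classical $k$-SAT is the case $v=2$.

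A literal with sign $V$ is called \emph{innocuous}. We study the formula $F_k(n,m,v)$ whose $km$ literals are independent, uniformly random and not innocuous. Throughout, $k$, $v$ and $c>0$ are fixed, $m=cn$ (rounded down), and $n\to\infty$. An event holds \emph{asymptotically almost surely} (a.a.s.) if its probability tends to~$1$, and \emph{asymptotically almost never} (a.a.n.) if its probability tends to~$0$.

Many\`a, B\'ejar and Escalada-Imaz~\cite{MBE} observed a phase transition in experiments with $k=3$. B\'ejar et al.~\cite{BMCFG} bounded its location by $\log_{8/7}v$. Laus and Theis~\cite{LT} then proved two theorems for $v=\infty$: a finite upper bound for every~$k$, and a threshold at $c=2$ for $k=2$.

Their proof of the threshold follows the one of Chv\'atal and Reed~\cite{CR} for classical 2-SAT (the classical threshold is also due to Goerdt~\cite{Goerdt}). They condition on the number of occurrences of each variable and work in the resulting configuration model. For $c<2$ they use the unsatisfiability criterion of Chepoi et al.~\cite{CCHS}, a signed version of~\cite{APT}, and count ``bicycles''. For $c>2$ they outline a second moment computation for ``snakes''.

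\subsection*{Our contributions}
We reprove both theorems in a stronger form. The second assertion of the following theorem is \cite[Theorem~1]{LT}.

\begin{theorem}\label{thm:general}
Let $k\ge1$ and $\beta:=1-2^{-k}$. If
\begin{equation}\label{eq:cond}
 v\,\beta^{\,c(1-1/v)^k}<1\qquad\text{for some integer }v\ge2,
\end{equation}
then $F_k(n,cn,\infty)$ is a.a.n.\ satisfiable. In particular, this is so if $c>1$ and $kc\,\beta^{c-1}<1$.
\end{theorem}

For $k=3$, the choice $v=7$ covers all $c\ge23.15$, compared with $c\ge36.1$ in~\cite{LT}. Our main subject is the threshold. The case $v=\infty$ of the next theorem, with $2/\infty:=0$, is \cite[Theorem~2]{LT}.

\begin{theorem}\label{thm:two}
For every fixed $v\in\{2,3,\dots,\infty\}$, the formula $F_2(n,cn,v)$ is
\begin{enumerate}[(a)]
\item a.a.s.\ satisfiable, if $c<2-2/v$, and
\item a.a.n.\ satisfiable, if $c>2-2/v$.
\end{enumerate}
\end{theorem}

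The proofs need no configuration model, no digraph criterion for satisfiability, and no second moment of a subformula count. Apart from union bounds and the splitting property of the Poisson distribution, they use only Chebyshev's inequality for sums of independent, identically distributed (iid) variables.

Several ingredients come from earlier work. Bicycles are from~\cite{CR}, and Ballerstein and Theis~\cite{BT} count them for interval signs much as we do. The role of the Helly property of the signs was identified in~\cite{CCHS}. Our addition in part~(a) is a short induction that replaces the criterion of that paper.

In part~(b), we adapt the depth-first search by which Krivelevich and Sudakov~\cite{KS} reproved the long path theorem of Ajtai, Koml\'os and Szemer\'edi~\cite{AKS}. We then finish with a few reserved clauses, as Bollob\'as et al.~\cite{BBCKW} do with their ``hourglasses''. The closest argument we know is that of Verhoeven~\cite{Ver} for classical 2-SAT, presented and extended by Mossel and Sen~\cite{MS}. It explores the consequences of a literal and of its negation, bounds the survival probability of both explorations, and repeats this over many rounds. Here a single search succeeds a.a.s., and no survival estimate is needed.

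\subsection*{Organization of the paper}
Section~\ref{sec:basics} fixes the model and shows how to pass from $[0,1]$ to a finite truth-value set. Theorem~\ref{thm:general} is proved in Section~\ref{sec:general}. The two parts of Theorem~\ref{thm:two} are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}, which do not depend on Section~\ref{sec:general}. Section~\ref{sec:conclusion} returns to the questions raised in~\cite{LT}.

\section{Basics about random $k$-\textrm{\rm r}SAT}\label{sec:basics}

A random literal consists of a uniformly random variable and an independent random sign. For $v=\infty$, the sign is given by a fair choice between $\le$ and $\ge$ and a uniform $a\in[0,1]$. For finite~$v$, only the order of $V$ matters, so we take $V=\{0,\dots,v-1\}$. The sign is then uniform among the $2(v-1)$ possibilities
\[
 \xx\le a\quad(0\le a\le v-2),\qquad\qquad \xx\ge a\quad(1\le a\le v-1).
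\]
For finite $v$, the negation $\bar w$ of a literal $w$ is again such a literal.

We allow a variable to appear twice in a clause. Forbidding this, as is also done in~\cite{LT}, means conditioning on an event whose probability tends to $e^{-c k(k-1)/2}>0$. All our a.a.s.\ and a.a.n.\ statements therefore hold in that model too.

\subsection*{Rounding}

\begin{lemma}\label{lem:round}
Let $2\le v<\infty$ and $0<c'<c(1-1/v)^k$. If $F_k(n,c'n,v)$ is a.a.n.\ satisfiable, then so is $F_k(n,cn,\infty)$.
\end{lemma}

\begin{proof}
Let $\pi(a):=\min(\lfloor va\rfloor,v-1)$, and replace each right hand side $a$ in $F_k(n,cn,\infty)$ by $\pi(a)$. Since $\pi$ is nondecreasing, it maps satisfying interpretations of the old formula to satisfying interpretations of the new one, with values in $\{0,\dots,v-1\}$. Each new literal is innocuous with probability $1/v$, and is otherwise a uniformly random literal for $v$ truth values. Delete the clauses that contain an innocuous literal. The number $M$ of remaining clauses is binomial with parameters $cn$ and $(1-1/v)^k$, so a.a.s.\ $M\ge c'n$. Given~$M$, they form a copy of $F_k(n,M,v)$.
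\end{proof}

\subsection*{Clashes}
Two literals \emph{clash} if they have the same variable and disjoint signs. For finite $v$, let $d(w)$ be the number of literals that clash with~$w$.

\begin{lemma}\label{lem:clash}
For finite $v$ and a literal $w$ with random sign, $d(w)$ is uniform on $\{1,\dots,v-1\}$. For every $v$, the probability $q$ that two independent random signs are disjoint satisfies $1/(2q)=2-2/v$.
\end{lemma}

\begin{proof}
For finite $v$, we have $d(\xx\le a)=v-1-a$ and $d(\xx\ge a)=a$. Thus $d(w)$ is uniform with mean $v/2$, and $q=(v/2)/(2(v-1))$. For $v=\infty$, the two inequalities must point in opposite directions, and the lower bound must exceed the upper bound. Hence $q=\frac12\cdot\frac12$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{sec:general}

For finite $v$, the literals come in complementary pairs, so a fixed interpretation satisfies a random clause with probability~$\beta$. Hence $F_k(n,m,v)$ is satisfiable with probability at most $v^n\beta^m$; this is the bound of~\cite{BMCFG}. Under~\eqref{eq:cond}, there is a positive $c'<c(1-1/v)^k$ with $v\beta^{c'}<1$, and Lemma~\ref{lem:round} gives the first assertion.

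For the second, put $v:=\lfloor kc\rfloor$ and $r:=kc/v\in[1,2)$. Then $c(1-1/v)^k\ge c-r$ by Bernoulli's inequality, and $\beta^{1-r}\le2^{r-1}\le r$ by convexity. Therefore
\[
 v\,\beta^{\,c(1-1/v)^k}\le v\beta^{c-r}\le vr\,\beta^{c-1}=kc\,\beta^{c-1}<1 .
\]
The left hand side equals $1$ for $v=1$, so $v\ge2$ and \eqref{eq:cond} holds.\qed

\begin{remark*}
As noted in~\cite{LT}, such bounds carry over to every finite~$v$. In $F_k(n,m,\infty)$, round upper bounds down and lower bounds up to multiples of $1/(v-1)$. This only strengthens the literals, and it produces a copy of $F_k(n,m,v)$.
\end{remark*}

\section{Proof of Theorem~\ref{thm:two}(\textrm{\rm a})}\label{sec:lower}

In this section, literals and clauses in different positions of the formula count as different. A \emph{chain} of length $\ell\ge1$ is a sequence of distinct clauses
\[
 u_1\lor w_1,\quad u_2\lor w_2,\quad\dots,\quad u_\ell\lor w_\ell,
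\]
each written in one of its two orders, such that $w_i$ clashes with $u_{i+1}$ for $i<\ell$. The literals $u_1$ and $w_\ell$ are its \emph{ends}. The other literals, and their variables, are \emph{inner}. A \emph{bicycle} is a chain in which the variables of both ends are inner variables.

\begin{lemma}\label{lem:bicycle}
A $2$-rSAT formula without a bicycle is satisfiable.
\end{lemma}

\begin{proof}
It suffices to select one literal from each clause so that no two selected literals clash. Indeed, all of them then become true when each variable is set to its largest selected lower bound, or to $0$ if it has none.

We use induction on the number of clauses, the empty formula being trivial. If some literal clashes with no other, select it and apply induction to the other clauses. So assume that every literal clashes with some literal.

Consider a longest chain. As it cannot be extended, its ends clash only with literals of the chain. Suppose that one end clashes with an inner literal. The other end clashes with an inner literal or with the first end, so both ends have inner variables and the chain is a bicycle. Hence the ends of any longest chain clash with each other and with nothing else.

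It follows that every cyclic shift of our chain is again a longest chain. So each $w_i$ clashes only with $u_{i+1}$, with indices taken modulo~$\ell$. Select $w_1,\dots,w_\ell$, and apply induction to the clauses outside the chain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
There are at most $(2m)^\ell$ ways to choose a sequence of $\ell$ distinct clauses, each with an order. Its $2\ell$ literals are independent, so it is a chain with probability $(q/n)^{\ell-1}$. This event depends only on the inner literals. Given these, both ends have inner variables with probability at most $(\ell/n)^2$. The expected number of bicycles is thus at most
\[
 \sum_{\ell\ge1}(2m)^\ell\Bigl(\frac qn\Bigr)^{\ell-1}\Bigl(\frac\ell n\Bigr)^2
 \le\frac1{qn}\sum_{\ell\ge1}\ell^2(2qc)^\ell .
\]
By Lemma~\ref{lem:clash}, we have $2qc<1$, so this is $O(1/n)$. Now apply Lemma~\ref{lem:bicycle}.
\end{proof}

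\section{Proof of Theorem~\ref{thm:two}(\textrm{\rm b})}\label{sec:upper}

It is enough to treat finite~$v$. Indeed, given $c>2$, choose a finite $v$ with $c(1-1/v)^2>2$. The finite case applies to $c'=2$, and Lemma~\ref{lem:round} then gives the result for $[0,1]$.

So let $v$ be finite, let $s:=2(v-1)$ be the number of signs, and fix $\gamma$ with $2-2/v<\gamma<c$. Let $G$ consist of $M$ independent random clauses, where $M$ is Poisson with mean~$\gamma n$. Then the $(sn)^2$ ordered pairs of literals occur in $G$ with independent Poisson multiplicities, each of mean $\gamma/(s^2n)$.

Write $w\to w'$ if some clause of $G$ consists of $w'$ and a literal that clashes with~$w$. In that case, an interpretation satisfying $G$ and $w$ also satisfies~$w'$. A \emph{path} is a sequence $w_1\to\dots\to w_\ell$ of literals with distinct variables.

\begin{lemma}\label{lem:path}
There is a constant $\delta>0$ such that a.a.s.\ $G$ has a path with at least $\delta n$ literals.
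\end{lemma}

\begin{proof}
Since $\gamma>2(v-1)/v$, we can fix $\varepsilon\in(0,1)$ with
\[
 \eta:=\frac v2-\frac{v-1}{(1-\varepsilon)\gamma}>0 .
\]
We run a depth-first search with a stack of literals, initially empty. A variable is \emph{fresh} as long as none of its literals has been pushed. Repeat the following steps, and stop as soon as $t:=\lfloor\varepsilon n\rfloor$ literals have been pushed.
\begin{enumerate}[(1)]
\item If the stack is empty, push a literal with a fresh variable and a random sign.
\item Otherwise, let $w$ be the top literal. Take a pair $(u,\yy)$, not taken before, of a literal $u$ clashing with $w$ and a fresh variable~$\yy$. If there is no such pair, pop~$w$. If there is, ask whether $G$ has a clause consisting of $u$ and a literal with variable~$\yy$. If it does, choose one such clause uniformly at random and push its literal with variable~$\yy$.
\end{enumerate}
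At all times, the stack is a path.

A question concerns $2s$ ordered pairs of literals, and no earlier question concerns any of them: the variable $\yy$ is still fresh, so such a question would have been $(u,\yy)$ itself. Hence, given the past, the answer is yes with probability
\[
 p=1-e^{-2\gamma/(sn)}=(1+o(1))\frac{\gamma}{(v-1)n},
\]
and by symmetry each pushed literal has a uniformly random sign. So the answers are an initial segment of an iid sequence, and the $t$ pushed signs are iid.

There are at most $t$ positive answers, and the search has stopped by the $t$-th. The number $Q$ of questions is therefore at most a sum of $t$ independent geometric variables, each with mean $1/p$ and variance at most $1/p^2$. By Chebyshev's inequality and Lemma~\ref{lem:clash}, a.a.s.
\[
 Q\le(1+o(1))\frac tp
 \qquad\text{and}\qquad
 \sum_{w\text{ pushed}}d(w)\ge(1-o(1))\frac{tv}2 .
\]
At least $(1-\varepsilon)n$ variables stay fresh throughout, so each popped literal $w$ has caused at least $(1-\varepsilon)n\,d(w)$ questions. If the final stack holds $\ell$ literals, then a.a.s.
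\[
 (v-1)\ell\ \ge\sum_{w\text{ pushed}}d(w)-\sum_{w\text{ popped}}d(w)
 \ \ge\ (1-o(1))\frac{tv}2-\frac{Q}{(1-\varepsilon)n}\ \ge\ (\eta-o(1))\,t .
\]
Thus $\delta:=\varepsilon\eta/v$ will do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
Take an infinite sequence of independent random clauses, of which the first $cn$ form $F_2(n,cn,v)$. Keep the first $\lceil\sqrt n\,\rceil$ in reserve, and let $G$ consist of the next $M$, with $M$ independent of the sequence. Since $\gamma<c$, a.a.s.\ all of these clauses belong to $F_2(n,cn,v)$.

By Lemma~\ref{lem:path}, a.a.s.\ $G$ has a path $w_1\to\dots\to w_{2h}$ with $h=\lfloor\delta n/2\rfloor$. Condition on $G$ and fix such a path. Consider clauses of the two kinds
\[
 w_i\lor w_j\quad(i,j\le h),\qquad\qquad \bar w_i\lor\bar w_j\quad(i,j>h).
\]
Each reserved clause, independently, is of a given kind with probability $(h/(sn))^2$, which is bounded away from~$0$. So a.a.s.\ the reserve contains a clause of each kind. An interpretation that satisfies $G$ and a clause of the first kind makes some $w_i$ with $i\le h$ true. It then makes all of $w_{h+1},\dots,w_{2h}$ true, and so violates every clause of the second kind.
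\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

Laus and Theis conjectured that for $k=2$ and $v=2^\lambda+1$ the threshold is $2-2^{-\lambda}$. By Theorem~\ref{thm:two}, it is $2-2/(2^\lambda+1)$, which is smaller for every finite $\lambda\ge1$. For three truth values, for instance, it is $4/3$ rather than $3/2$. The exclusion of innocuous literals matters for finite~$v$. If all $2v$ inequalities were equally likely, only about a fraction $(1-1/v)^2$ of the clauses would impose a constraint, and the threshold would be $2v/(v-1)$.

They also conjectured that the threshold is strictly concave in~$v$, and asked whether, at a fixed density, satisfiability sets in abruptly as $v$ grows. For $k=2$, Theorem~\ref{thm:two} confirms both. The function $2-2/v$ is strictly concave, and for $c<2$ the formula is a.a.n.\ satisfiable if $v<2/(2-c)$ and a.a.s.\ satisfiable if $v>2/(2-c)$. Our arguments do not address the case $c=2-2/v$, and for $k\ge3$ they give only upper bounds.

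\end{document}
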